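\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\dem}{{\rm dem}}
\newcommand{\maxflow}{{\rm maxflow}}
\newcommand{\flow}{{\rm flow}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Random Network Coding with Arbitrary Encoders\\ at the Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For acyclic networks with arbitrary demands, Li characterized the rates at which random linear network coding delivers uncoded source symbols over a large field. We keep the random network code, drawn once, and let each source encode its message into packets of any length, possibly nonlinearly, without knowing the coefficients. We extend Li's condition to a computable region that is achievable in every network. With $m$ sources it can exceed Li's region, even with time sharing, by a factor $m/4$. No encoders beat the new region by more than $\omega$ per source, where $\omega$ measures how much the maximum flows of the unwanted sources at a sink overlap. If $\omega=0$, as in every two-source network, the achievable rates form a rational polytope, and outside it the success probability of every code tends to $0$ as the field grows. If $\omega=1$, achievability is undecidable.
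\end{abstract}

\section{Introduction}
A single source can reach all its sinks at the maximum flow rate if the intermediate nodes are allowed to code, as Ahlswede, Cai, Li, and Yeung showed \cite{ACLY00}. Linear codes suffice for this \cite{LYC03}, \cite{KM03}, and Ho et al.\ proved that over a large field the coefficients may be chosen at random \cite{HMKK06}. The nodes then need no knowledge of the network.

With several sources and arbitrary demands, linear codes no longer suffice \cite{DFZ05}. In 2012, Y.~Li determined what the random linear code achieves in this case \cite{Li12}. Let source $s_i$ obtain $r_i$ symbols over $r_i$ edges from an extra vertex $s_i^*$, and let sink $t$ demand the sources in $\dem(t)$. As the field grows, the success probability tends to $1$ if every sink satisfies
\begin{equation}\label{equ:li}
\maxflow(\{s_i^*: i\notin\dem(t)\},t)+\sum_{i\in\dem(t)}r_i=\maxflow(\{s_1^*,\ldots,s_m^*\},t),
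\end{equation}
and to $0$ otherwise.

This theorem concerns uncoded symbols. When the edges carry packets, a source may encode across the symbols of a packet without any change inside the network. Encoders designed with knowledge of the coefficients are studied in \cite{DVJM10}, \cite{MDR13}, \cite{KMRS23}. For encoders without this knowledge, the closest work is that of Jafar \cite{Jaf14}, who showed that linear encoding is equivalent to linear index coding when each sink receives one combination. On the wireless side, Zhu and Guo \cite{ZG10} and Vaze and Varanasi \cite{VV11} settled the analogous problem for two users with full-rank isotropic channels. Coefficients that change with every symbol, as in \cite{NEA15}, \cite{DJ17}, lead to a different problem. Here they are drawn once.

In this paper, we ask how much of the limitation in \eqref{equ:li} remains when the encoders are arbitrary. We replace each number $r_i$ by a concave function, its \emph{profile}, which records how much information $k$ random combinations of the packets of $s_i$ carry. Equation \eqref{equ:li} extends to profiles and defines a region $\cP$. Our main result, Theorem \ref{thm:main}, shows in every acyclic network that linear encoders achieve $\cP$, and that no encoders exceed it by more than $\omega$ per source with nonvanishing probability. The \emph{overlap} $\omega$ is zero when, at each sink, the maximum flows of the unwanted sources can be routed simultaneously. For such networks we obtain the exact region, and Li's dichotomy holds for all encoders and all packet lengths. We do not determine the exact region for $\omega>0$. Theorem \ref{thm:und} shows that no algorithm decides membership in it, even for $\omega=1$.

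Several ingredients come from earlier work. Rank-metric codes \cite{Gab85} were brought to random network coding in \cite{SKK08}. Placing sources in generic subspaces is a device used in \cite{Jaf14}. Our rank formula has the shape of the formula for noncommutative rank \cite{FR04}, and the symmetry among random observations is used for converses in \cite{ZG10}, \cite{VV11}. To show that nonlinear codes also have profiles, we use a form of the Kakeya maximal estimate of Ellenberg, Oberlin, and Tao \cite{EOT10}, which we prove by the method of multiplicities \cite{DKSS13}.

\section{Notations}

A network is a directed acyclic multigraph with distinct sources $s_1,\ldots,s_m$ and a set $T$ of other vertices called sinks. Sink $t$ has a nonempty demand $\dem(t)\subseteq[m]$, and $I_t=[m]\setminus\dem(t)$. We assume that every source is demanded by some sink and has a path to each sink that demands it. For $K\subseteq[m]$, let $\kappa_t(K)$ be the maximum number of edge-disjoint paths from $\{s_i:i\in K\}$ to $t$. The overlap is
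$$
\omega=\max_{t\in T}\Big(\sum_{j\in I_t}\kappa_t(j)-\kappa_t(I_t)\Big).
$$
For example, $\omega=0$ if at most one unwanted source reaches each sink.

Fix an integer $a$ that is at least the out-degree of every source, and attach $a$ input edges to each source. Let $\F$ be a field of size $q$. Each edge carries a packet, which is a row vector in $\F^n$. The input packets of $s_i$ are the rows of a matrix $X_i\in\F^{a\times n}$. Every other edge carries a linear combination of the packets entering its tail, with independent uniform coefficients in $\F$. The coefficients from the input edges of $s_i$ to its outgoing edges form a matrix $A_i$ with $a$ columns. We write $c$ for the vector of all remaining coefficients. Sink $t$ receives
$$
Y_t=\sum_{i=1}^m H_{t,i}X_i,\qquad H_{t,i}=\Gamma_{t,i}A_i,
$$
where the entries of $\Gamma_{t,i}$ are integer polynomials in $c$.

A \emph{code} consists of independent uniform messages $W_i\in\mathcal W_i$, arbitrary encoders $W_i\mapsto X_i$ that do not depend on the coefficients, and decoders that know $Y_t$ and all coefficients. It \emph{succeeds} if every sink recovers the messages it demands. Probabilities are over both messages and coefficients.

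All limits are taken along a sequence of fields with $q\to\infty$. The characteristic is either a constant $p$ or tends to infinity, in which case we put $p=0$. The network and $a$ are fixed, while $n\ge1$ may depend on $q$ in any way. A sequence of codes has \emph{rate} $R\in\mathbb R_{\ge0}^m$ if $\liminf n^{-1}\log_q|\mathcal W_i|\ge R_i$ for all $i$. We call $R$ \emph{achievable} if some such sequence succeeds with probability $\to1$.

Let $U_{t,i}$ be the column space of $\Gamma_{t,i}$. For a subspace $Z$ of the same ambient space, put
$$
k_i(Z)=\dim U_{t,i}-\dim(U_{t,i}\cap Z).
$$
The \emph{generic} spaces $U_{t,i}$ are obtained by treating $c$ as indeterminates, over the algebraic closure of the rational function field in $c$ over the prime field of characteristic $p$. The generic rank of a transfer matrix is the maximum flow \cite{KM03}, so these spaces satisfy
\begin{equation}\label{equ:km}
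\dim\sum_{i\in K}U_{t,i}=\kappa_t(K)\qquad\text{for all }K\subseteq[m].
\end{equation}

A \emph{profile} is a nondecreasing concave function $f:\{0,\ldots,a\}\to\mathbb R$ with $f(0)=0$ and $f(1)\le1$. Given profiles $f_1,\ldots,f_m$, we use the generic spaces to define
\begin{equation}\label{equ:flow}
\flow_t(K)=\min_Z\Big(\dim Z+\sum_{i\in K}f_i(k_i(Z))\Big).
\end{equation}
Let $\cP$ be the set of $R\in\mathbb R^m_{\ge0}$ for which there are profiles with $f_i(a)\ge R_i$ and
\begin{equation}\label{equ:cha}
\flow_t(I_t)+\sum_{i\in\dem(t)}f_i(a)=\flow_t([m])\qquad\text{for every }t\in T.
\end{equation}
The left side of \eqref{equ:cha} is never smaller than the right side.

For the \emph{flat} profiles $f_i(k)=\min(k,r_i)$, $r_i\le a$, condition \eqref{equ:cha} is \eqref{equ:li}. Indeed, given $Z$, let $B=\{i\in K:k_i(Z)<r_i\}$. By \eqref{equ:km}, the value of $Z$ in \eqref{equ:flow} is at least $\kappa_t(B)+\sum_{i\in K\setminus B}r_i$. For any $B\subseteq K$, the value of $Z=\sum_{i\in B}U_{t,i}$ is at most this quantity. Its minimum over $B$ is the minimum cut between $\{s_i^*:i\in K\}$ and $t$.

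For all profiles we have
\begin{equation}\label{equ:int}
\sum_{j\in I_t}f_j(\kappa_t(j))-\omega\ \le\ \flow_t(I_t)\ \le\ \sum_{j\in I_t}f_j(\kappa_t(j)).
\end{equation}
The upper bound comes from $Z=0$. For the lower bound, the summation map on $\bigoplus_{j\in I_t}U_{t,j}$ has a kernel of dimension at most $\omega$. Hence $\sum_{j\in I_t}\dim(U_{t,j}\cap Z)\le\dim Z+\omega$, and the slopes of a profile are at most $1$.

Only finitely many tuples $(\dim Z,k_1(Z),\ldots,k_m(Z))$ occur in \eqref{equ:flow}. We call them \emph{types}. They can be computed from the network and $p$ by quantifier elimination for algebraically closed fields. So $\cP$ is a computable finite union of rational polytopes. If $\omega=0$, then \eqref{equ:int} turns \eqref{equ:cha} into one linear inequality per type, and $\cP$ is a single polytope.

\section{Main result}

We first check that a random network behaves like the generic one. Call a vector $c$ over $\F$ \emph{good} if its spaces $U_{t,i}$ satisfy \eqref{equ:km}, and if minimizing over subspaces $Z$ defined over $\F$ gives the value $\flow_t(K)$ in \eqref{equ:flow}, for all $t$, all $K$, and all profiles.

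\begin{lemma}\label{lem:good}
The vector $c$ is good with probability $\to1$.
\end{lemma}
\begin{proof}
Equation \eqref{equ:km} and the occurrence of a given type are first-order statements about $c$. By quantifier elimination, each is equivalent, in all algebraically closed fields, to a Boolean combination of equations $P(c)=0$ with integer coefficients. By the Schwartz--Zippel lemma, with probability $\to1$ the random $c$ satisfies only those of these finitely many equations that hold identically in characteristic $p$. Then \eqref{equ:km} holds, and the types over $\overline\F$ are the generic types.

It remains to find a minimizer defined over $\F$. The function $k_i$ is nonincreasing in $Z$ and satisfies
$$
k_i(Z+Z')+k_i(Z\cap Z')\le k_i(Z)+k_i(Z').
$$
Since $f_i$ is concave and nondecreasing, $f_i\circ k_i$ satisfies the same inequality. So does the whole expression in \eqref{equ:flow}, and its minimizers are therefore closed under intersection. The map $x\mapsto x^q$ preserves each $U_{t,i}$, so it fixes the smallest minimizer. The reduced echelon basis of that minimizer thus has entries in $\F$.
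\end{proof}

Next we construct a code with a given profile. For $1\le j\le a$, let $\mathcal G_j\subseteq\F^{a\times a}$ be the Gabidulin code \cite{Gab85}. It consists of the matrices, acting on row vectors, of the maps $x\mapsto\sum_{s<j}\beta_sx^{q^s}$ on the extension of $\F$ of degree $a$. If $B$ is a matrix over $\F$ with $a$ columns and rank $k$, then
$$
\dim(B\mathcal G_j)=a\min(k,j).
$$
To see this, note that multiplying by $B$ amounts to restricting the map to the row space of $B$. For $k\ge j$ restriction is injective, because a nonzero polynomial of this form has at most $q^{j-1}$ roots. For $k=j$ it is bijective by counting, and so for $k<j$ it is surjective.

Every profile can be written as $f(k)=\sum_{j=1}^a\lambda_j\min(k,j)$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=f(1)\le1$. Place $\lfloor n\lambda_j/a\rfloor$ independent copies of each $\mathcal G_j$ side by side, and pad with zero columns. For the profile $f_i$ this gives a subspace $C_i\subseteq\F^{a\times n}$ with
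\begin{equation}\label{equ:gab}
nf_i(k)-a^3\le\dim(BC_i)\le nf_i(k)\qquad\text{for every $B$ of rank $k$}.
\end{equation}
Let $d$ be the largest in-degree of a sink, and put $b=ma^3+d^2+2$. Independently for each $i$, choose a uniform matrix $L_i\in\F^{n\times n}$, and let $C_i'$ be the kernel of a uniform linear map $C_i\to\F^b$. In the \emph{layered code}, the message of $s_i$ is an element $x_i\in C_i'$, and $X_i=x_iL_i$. The message has at least $nf_i(a)-a^3-b$ symbols.

\begin{lemma}\label{lem:rank}
Suppose that $c$ is good and every $A_i$ has full row rank. Let $\rk_t(K)$ be the rank of the map $(x_i)_{i\in K}\mapsto\sum_{i\in K}H_{t,i}x_iL_i$ on $\prod_{i\in K}C_i$. With probability at least $1-1/q$ over the $L_i$,
$$
n\,\flow_t(K)-(b-1)\le\rk_t(K)\le n\,\flow_t(K).
$$
\end{lemma}
\begin{proof}
Reduce columns modulo a subspace $Z$. The matrix $H_{t,i}\bmod Z$ has rank $k_i(Z)$, so by \eqref{equ:gab} the reduced map has rank at most $n\sum_{i\in K}f_i(k_i(Z))$. The reduction loses at most $n\dim Z$ dimensions. This gives the upper bound.

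For fixed $x=(x_i)_{i\in K}$, let $Z(x)$ be the sum of the column spaces of the matrices $H_{t,i}x_i$. The $n$ columns of $\sum_iH_{t,i}x_iL_i$ are independent and uniform in $Z(x)$. For fixed $L$, a uniform $x$ lies in the kernel with probability $q^{-\rk_t(K)}$. Therefore
\begin{align*}
\mathbb E_L\,q^{-\rk_t(K)}=\mathbb E_x\,q^{-n\dim Z(x)}
&\le\sum_Zq^{-n\dim Z}\prod_{i\in K}\Pr\{H_{t,i}x_i\bmod Z=0\}\\
&\le q^{d^2+ma^3-n\,\flow_t(K)},
\end{align*}
by \eqref{equ:gab} and because there are at most $q^{d^2}$ subspaces. Markov's inequality gives the lower bound.
\end{proof}

The next two lemmas prepare the converse. The first says that if a set has small images under a constant fraction of all matrices, then it has a fairly small image under every matrix. It is a Kakeya maximal estimate as in \cite{EOT10}, from which we also take the use of random translates. We include a proof because the loss must be only exponential in $n$.

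\begin{lemma}\label{lem:kak}
Let $k\ge1$ and $0<\varepsilon\le1$. For each $B\in\F^{k\times a}$, let $\cY_B\subseteq\F^{k\times n}$ have size at most $M$. Let $\cX\subseteq\F^{a\times n}$ be such that every $x\in\cX$ satisfies $Bx\in\cY_B$ for at least an $\varepsilon$ fraction of the matrices $B$. Then, for every $B_0\in\F^{k\times a}$,
$$
|B_0\cX|\le M(4/\varepsilon)^{kn+2}.
$$
\end{lemma}
\begin{proof}
Assume $\cX\ne\emptyset$, and put $N=kn$ and $\eta=\varepsilon/2$. For each $v\in B_0\cX$ choose $x_v\in\cX$ with $B_0x_v=v$. For uniform $B$, the fraction of $s\in\F$ with
$$
Bx_v+sv\in\cY_{B+sB_0}
$$
has mean at least $2\eta$, so it is at least $\eta$ with probability at least $\eta$. Fix $B$ such that the set $D$ of those $v$ for which this fraction is at least $\eta$ has size $|D|\ge\eta|B_0\cX|$.

Put $J=\lceil q^N/|D|\rceil\le2q^N/|D|$. The union of $J$ random translates of $D$ covers at least a $1-1/e$ fraction of $\F^N$ in expectation. Fix $w_1,\ldots,w_J$ such that $D'=\bigcup_j(D+w_j)$ has size at least $q^N/2$, and let
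$$
Q=\{(s,y+sw_j):s\in\F,\ y\in\cY_{B+sB_0},\ j\le J\}\subseteq\F^{N+1}.
$$
For each $v\in D'$, some line with direction $(1,v)$ has at least $\eta q$ points in $Q$. We claim that $|Q|\ge(\eta q/2)^{N+1}$. The lemma follows, since $|Q|\le qMJ\le2Mq^{N+1}/(\eta|B_0\cX|)$.

Suppose the claim is false. For a large integer $\mu$, the number of monomials of degree less than $\eta q\mu$ in $N+1$ variables then exceeds $|Q|\binom{2\mu+N}{N+1}$. So some nonzero polynomial $P$ of degree $\Delta<\eta q\mu$ vanishes with multiplicity at least $2\mu$ on $Q$. Let $P_0$ be its homogeneous part of degree $\Delta$.

A Hasse derivative of $P$ of order $j<\mu$ vanishes with multiplicity at least $\mu$ on $Q$. Its restriction to each of the lines above is therefore the zero polynomial. Taking the coefficient of degree $\Delta-j$ shows that the same derivative of $P_0$ vanishes at $(1,v)$. Hence the nonzero polynomial $P_0(1,\cdot)$ has multiplicity at least $\mu$ on $D'$. The multiplicities of a nonzero polynomial of degree at most $\Delta$ sum to at most $\Delta q^{N-1}$ over $\F^N$ \cite{DKSS13}. Thus $\mu q^N/2\le\Delta q^{N-1}<\eta\mu q^N$, which contradicts $\eta\le1/2$.
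\end{proof}

It follows that every code has a profile at almost every codeword.

\begin{lemma}\label{lem:prof}
For each field in the sequence, let $X$ be any random matrix in $\F^{a\times n}$. For $x$ in its support, put $\iota_B(x)=-n^{-1}\log_q\Pr\{BX=Bx\}$. There are profiles $f^x$ such that, for each $0\le k\le a$ and for $B$ uniform in $\F^{k\times a}$ and independent of $X$,
$$
\iota_B(X)-f^X(k)\to0\quad\text{in probability}.
$$
\end{lemma}
\begin{proof}
Fix $k\ge1$ and $0<\varepsilon<1$. Let $g_k(x)$ be the least $y$ with $\Pr_B\{\iota_B(x)\le y\}\ge\varepsilon$. Then $\iota_B(X)\ge g_k(X)$ with probability at least $1-\varepsilon$. Since $BX$ takes at most $q^{kn}$ values, $\iota_B(X)\le k+\varepsilon$ with probability at least $1-q^{-\varepsilon n}$.

For $y\ge0$, apply Lemma \ref{lem:kak} to $\cX=\{x:g_k(x)\le y\}$, taking for $\cY_B$ the values of $BX$ that have probability at least $q^{-ny}$. Every image of $\cX$ has size at most $q^{ny}(4/\varepsilon)^{kn+2}$, so
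$$
\Pr\{g_k(X)\le y,\ \iota_B(X)>y+\varepsilon\}\le\big((4/\varepsilon)^{k+2}q^{-\varepsilon}\big)^n\to0.
$$
Use this for the multiples $y$ of $\varepsilon$ in $[0,k+2]$. It gives $|\iota_B(X)-g_k(X)|\le2\varepsilon$ with probability at least $1-\varepsilon-o(1)$. Letting $\varepsilon\to0$ slowly with $q$, we get $\iota_B(X)-g_k(X)\to0$ in probability. Put $g_0=0$.

It remains to show that $(g_k(X))_k$ is close to a profile. Take a uniform $a\times a$ matrix. Let $B_k$ consist of its first $k$ rows, and let $B_k'$ consist of its first $k-1$ rows and row $k+1$. We always have $\iota_{B_k}\le\iota_{B_{k+1}}$. For any discrete random variables $u,v,w$ with mass function $\pi$, the ratio $\pi(u,w)\pi(v,w)/(\pi(u,v,w)\pi(w))$ has mean at most $1$. By Markov's inequality, for $1\le k<a$ and $\delta>0$,
$$
\iota_{B_{k+1}}(X)+\iota_{B_{k-1}}(X)\le\iota_{B_k}(X)+\iota_{B_k'}(X)+\delta
$$
except with probability $q^{-\delta n}$. So $(g_k(X))_k$ is nondecreasing, concave, and between $0$ and $k$, up to errors that tend to $0$ in probability. By compactness, its distance from the set of profiles tends to $0$ in probability. Let $f^x$ be a nearest profile.
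\end{proof}

We can now prove our main result. Write $x^+=\max(x,0)$.

\begin{theorem}\label{thm:main}
The following hold in every network.
\begin{enumerate}
\item[(i)] Fix profiles $f_1,\ldots,f_m$. Uniformly over all sufficiently large $n$, the layered code succeeds with probability $\to1$ if \eqref{equ:cha} holds, and with probability $\to0$ otherwise. Every $R\in\cP$ is achievable with linear encoders.
\item[(ii)] If $((R_1-\omega)^+,\ldots,(R_m-\omega)^+)\notin\cP$, then every sequence of codes of rate $R$, with arbitrary encoders and packet lengths, succeeds with probability $\to0$.
\end{enumerate}
In particular, if $\omega=0$, the set of achievable rates is the polytope $\cP$, and at every other rate all codes succeed with probability $\to0$.
\end{theorem}
\begin{proof}
For (i), the hypotheses and the conclusion of Lemma \ref{lem:rank} hold for all $t$ and $K$ with probability $\to1$, uniformly in $n$. Assume that they do. Fix $t$ and write $D=\dem(t)$. Consider the kernel of the map $(x_i)\mapsto\sum_iH_{t,i}x_iL_i$ on $\prod_{i=1}^mC_i$, and let $N$ be its projection to the coordinates in $D$. Then
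$$
\dim N=\sum_{i\in D}\dim C_i+\rk_t(I_t)-\rk_t([m]).
$$

If \eqref{equ:cha} holds, then $\dim N\le b-1$. Each nonzero element of $N$ lies in $\prod_{i\in D}C_i'$ with probability at most $q^{-b}$. So with probability at least $1-1/q$ none does, and $t$ decodes by Gaussian elimination. To achieve $R\in\cP$, let $n\to\infty$ and fix the $L_i$ and $C_i'$ by averaging.

If the two sides of \eqref{equ:cha} differ by $\gamma>0$ at $t$, then $\dim N\ge\gamma n-ma^3-b$. Restricting the kernel to $\prod_iC_i'$ lowers the dimension of its projection by at most $mb$. For large $n$ the projection stays nonzero. Given $Y_t$, the demanded messages are then uniform on at least $q$ values.

\vspace{0.3cm}
For (ii), suppose that along a subsequence the success probability stays above a positive constant. Put $\rho_i=n^{-1}\log_q|\mathcal W_i|$, and let $f_i$ be the random profile that Lemma \ref{lem:prof} assigns to $X_i$. Every value of $X_i$ has probability at least $q^{-n\rho_i}$, so
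\begin{equation}\label{equ:top}
f_i(a)\le\rho_i+o(1).
\end{equation}
Here and below, $o(1)$ denotes a term that tends to $0$ in probability.

For a function $\xi$ of the messages and coefficients, define $\iota(\xi)$ so that $q^{-n\iota(\xi)}$ is the probability of its realized value, given the coefficients. Suppose that $\xi'$ has at most $q^{ns}$ possible values once $\xi$ and the coefficients are fixed. Summing over these values gives
\begin{equation}\label{equ:count}
\Pr\{\iota(\xi')>\iota(\xi)+s+\delta\}\le q^{-\delta n}\qquad(\delta>0).
\end{equation}

Fix a sink $t$, write $D=\dem(t)$, and condition on a good $c$. For each type that occurs over $\F$, choose one subspace $Z$ of that type, depending only on $c$. The matrix $H_{t,i}X_i\bmod Z$ determines, and is determined by, $BA_iX_i$, where $B$ has $k_i(Z)$ linearly independent rows and depends only on $c$. The matrix $BA_i$ is uniform and independent of $X_i$. Hence, by Lemma \ref{lem:prof} and uniformly in $c$,
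$$
\iota(H_{t,i}X_i\bmod Z)=f_i(k_i(Z))+o(1).
$$
Given the coefficients, these $m$ reduced matrices are independent, and together they leave at most $q^{n\dim Z}$ values for $Y_t$. Apply \eqref{equ:count} to each of the boundedly many chosen subspaces. Since $c$ is good, we obtain
\begin{equation}\label{equ:up}
\iota(Y_t)\le\flow_t([m])+o(1).
\end{equation}

Next let $Y'=\sum_{j\in I_t}H_{t,j}X_j$. By \eqref{equ:km}, each value of $Y'$ leaves at most $q^{n\omega}$ values for $(H_{t,j}X_j)_{j\in I_t}$. So \eqref{equ:count} and the case $Z=0$ above give
\begin{equation}\label{equ:low}
\iota(Y')\ge\sum_{j\in I_t}f_j(\kappa_t(j))-\omega-o(1).
\end{equation}

Finally, we use the argument of Verd\'u and Han \cite{VH94}. Put $\rho_D=\sum_{i\in D}\rho_i$. We claim that
\begin{equation}\label{equ:dec}
\Pr\{t\text{ decodes correctly and }\iota(Y_t)<\iota(Y')+\rho_D-\delta\}\le q^{-\delta n}.
\end{equation}
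Fix the coefficients, and let $\hat w(y)$ be the output of the decoder on $y$. The probability of the realized $Y_t$ given the demanded messages $W_D$ is $q^{-n\iota(Y')}$. So every value $y$ that occurs in this event satisfies
$$
\Pr\{W_D=\hat w(y),\,Y_t=y\}\le q^{-\delta n}\Pr\{Y_t=y\}.
$$
Summing over $y$ proves \eqref{equ:dec}.

The success probability does not tend to $0$. By Lemma \ref{lem:good}, we can therefore choose, for each large field in the subsequence, a successful outcome in which \eqref{equ:top}, \eqref{equ:up}, \eqref{equ:low}, and $\iota(Y_t)\ge\iota(Y')+\rho_D-o(1)$ hold for all sources and sinks, with errors tending to $0$. These inequalities bound every $\rho_i$, because every source is demanded. Pass to a convergent subsequence. We get profiles $f_i$ and numbers $\rho_i\ge\max(R_i,f_i(a))$ such that, for every sink and every $Z$ in \eqref{equ:flow},
\begin{equation}\label{equ:out}
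\sum_{i\in\dem(t)}\big(\rho_i-f_i(k_i(Z))\big)+\sum_{j\in I_t}\big(f_j(\kappa_t(j))-f_j(k_j(Z))\big)\le\dim Z+\omega.
\end{equation}
All terms on the left are nonnegative. Taking $Z=0$ shows that $f_i(a)\ge\rho_i-\omega$ for all $i$.

Put $\rho_i'=(\rho_i-\omega)^+$ and $f_i'=\min(f_i,\rho_i')$. Then $f_i'$ is a profile with $f_i'(a)=\rho_i'$. Write $\flow'$ for the flows of these profiles. They satisfy \eqref{equ:cha} provided that, for all $t$ and $Z$,
\begin{equation}\label{equ:goal}
\flow_t'(I_t)+\sum_{i\in\dem(t)}\rho_i'\le\dim Z+\sum_{i=1}^mf_i'(k_i(Z)).
\end{equation}
If $f_i'(k_i(Z))=\rho_i'$ for every $i\in\dem(t)$, this follows from the definition of $\flow_t'(I_t)$. Otherwise some $i\in\dem(t)$ has $f_i(k_i(Z))<\rho_i'=\rho_i-\omega$. Passing to $\rho',f'$ lowers its term in \eqref{equ:out} by $\omega$ and raises no other term. The upper bound in \eqref{equ:int} then gives \eqref{equ:goal}. So $\rho'\in\cP$, and hence $((R_i-\omega)^+)_i\in\cP$, a contradiction.
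\end{proof}

When no sink is reached by more than two sources, the region depends only on maximum flows.

\begin{corollary}\label{cor:two}
Suppose that at most two sources reach each sink. Then $R$ is achievable if and only if there are profiles with $f_i(a)\ge R_i$ such that $f_i(\kappa_t(i))=f_i(a)$ whenever $i\in\dem(t)$, and
$$
f_i(\alpha)-f_i(\alpha-\sigma)+f_j(\beta)-f_j(\beta-\sigma)\le\sigma
$$
whenever two sources $s_i,s_j$ reach a sink $t$. Here $\alpha=\kappa_t(i)$, $\beta=\kappa_t(j)$, and $\sigma=\alpha+\beta-\kappa_t(\{i,j\})$. This is a linear program of polynomial size, and it does not depend on $p$.
\end{corollary}
\begin{proof}
We have $\omega=0$ and $\sigma=\dim(U_{t,i}\cap U_{t,j})$. Given $Z$, let $z_i$, $z_j$, and $z$ be the dimensions of its intersections with $U_{t,i}$, with $U_{t,j}$, and with both. Since $\dim Z\ge z_i+z_j-z$ and slopes are at most $1$, the value of $Z$ in \eqref{equ:flow} is at least $z+f_i(\alpha-z)+f_j(\beta-z)$. Equality holds for $Z\subseteq U_{t,i}\cap U_{t,j}$. This expression is concave in $z$, so
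$$
\flow_t([m])=\min\{f_i(\alpha)+f_j(\beta),\ \sigma+f_i(\alpha-\sigma)+f_j(\beta-\sigma)\}.
$$
If only $s_i$ reaches $t$, the same argument gives $f_i(\alpha)$. By \eqref{equ:int}, condition \eqref{equ:cha} is now the stated one.
\end{proof}

Two examples show that encoding helps. We compare with the convex hull $\mathcal L$ of the rates given by flat profiles with real $r_i$. It contains all rates of \cite{Li12} and all time sharing between them.

First take two unicast sessions, with $\dem(t_i)=\{i\}$. Sink $t_1$ has two edges from $s_1$ and one from a relay fed by both sources. Sink $t_2$ has one edge from $s_1$ and three from a second relay, which has three edges from each source. The conditions are $f_i(3)=f_i(a)$ for $i=1,2$, and
$$
f_1(3)-f_1(2)+f_2(1)\le1,\qquad f_1(4)-f_1(1)+f_2(3)\le3.
$$
Flat profiles need $r_1+r_2\le4$, and $r_1+r_2\le3$ if $r_1>2$. So $2r_1+r_2\le6$ on $\mathcal L$. The profiles $f_1(k)=\min(k,5/2)$ and $f_2(k)=\min(k,3)/2$ achieve $(5/2,3/2)\notin\mathcal L$.

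Now take $m$ sources, and put $\ell_i=m^{m-i}$. One sink demands $s_1$ and has $\ell_1$ edges from it. For each $j<i$, a sink demands $s_i$ and has $\ell_i$ edges from its own relay, which has $\ell_i$ edges from each of $s_i$ and $s_j$. The conditions are $f_i(\ell_i)=f_i(a)$ and $f_i(\ell_i)+f_j(\ell_i)\le\ell_i$ for $j<i$. For flat profiles, $r_i\le\ell_i$, and $r_i>0$ forces $r_j<\ell_i\le\ell_j/m$ for all $j<i$. So $\sum_ir_i/\ell_i\le2$ on $\mathcal L$. The profiles $f_i(k)=\min(k,\ell_i)/2$ achieve $\sum_iR_i/\ell_i=m/2$, a gain of $m/4$. No network has a gain above $m$, because each source alone attains its cut bound under \eqref{equ:li}.

Our last result shows that the restriction to $\omega=0$ cannot be dropped from a computable exact description. A function on the subsets of $[k]$ is \emph{almost entropic} if it is a limit of joint entropy functions of $k$ finite random variables. These functions form a closed convex cone \cite{ZY97}. Yashfe proved that no algorithm decides whether the rank function of a given matroid is almost entropic \cite{Yas25}. Our reduction follows the idea of the reduction from matroids to index coding in \cite{ESG10}.

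\begin{theorem}\label{thm:und}
No algorithm decides whether a given rational rate is achievable in a given network. This holds even if $a=1$, $\omega=1$, every sink has one incoming edge, and at most two unwanted sources reach each sink.
\end{theorem}
\begin{proof}
Let $g$ be the rank function of a matroid on $[k]$, and write $\bar J=[k]\setminus J$. Take a source $x$ of rate $g([k])/k$ and sources $e_1,\ldots,e_k$ of rate $1/k$. For each $J\subseteq[k]$, take sources $z_J$, $y_J$, and $w_J$ of rates $|J|/k$, $|\bar J|/k$, and $(|\bar J|-g(\bar J))/k$. Call this rate vector $R$, and write $e_J=\{e_j:j\in J\}$.

Each source has a single edge, which leads to its own hub. Each sink has a single edge from its own relay, and the relay has an edge from the hub of every source that the sink \emph{hears}. The sinks are as follows.
\begin{enumerate}
\item For each source, a sink hears and demands only that source.
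\item For each basis $B$, a sink hears and demands $x$ and $e_{\bar B}$.
\item For each $J$ and $j\in J$, a sink hears $z_J,e_j,y_J$ and demands $y_J$.
\item For each $J$, a sink hears $z_J,x,w_J$ and demands $w_J$.
\end{enumerate}
The network has the stated form. All coefficients are nonzero with probability $\to1$, and we condition on this. A sink then receives $\sum h_iX_i$, summed over the sources it hears, where the $h_i$ are independent and uniform in $\F\setminus\{0\}$. We show that $R$ is achievable if and only if $g$ is almost entropic.

Suppose that $R$ is achievable. Pass to a subsequence on which
$$
\Phi(K)=\lim\frac{H(\sum_{i\in K}h_iX_i\mid h)}{n\log q}
$$
exists for every set $K$ of sources. The entropy of a sum of independent variables is monotone and submodular in the set of summands \cite{Mad08}. So $\Phi$ is monotone and submodular, and $\Phi\le1$. If a sink hears $K$ and demands $D$, Fano's inequality gives $\Phi(K)\ge\Phi(K\setminus D)+\sum_{i\in D}R_i$.

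Sinks of kinds 1 and 3 give $\Phi(z_J,e_j)=\Phi(z_J)=|J|/k$ for $j\in J$, and $\Phi(e_j)=1/k$. By submodularity and the sinks of kind 4,
$$
\Phi(x,e_J)\le\Phi(x,z_J,e_J)=\Phi(x,z_J)\le(|J|+g(\bar J))/k.
$$
Choose a basis $B$ with $|B\setminus J|=g(\bar J)$. Its sink of kind 2 gives $\Phi(x,e_{\bar B})=1$, so
$$
\Phi(x,e_J)\ge1-|\bar B\setminus J|/k=(|J|+g(\bar J))/k.
$$
Thus equality holds for every $J$. Let $Y=h_xX_x+\sum_jh_{e_j}X_{e_j}$. By the chain rule,
$$
\frac{H((X_{e_j})_{j\in J}\mid Y,h)}{n\log q}\ \to\ \frac{|J|}k+\Phi(x,e_{\bar J})-\Phi(x,e_{[k]})=\frac{g(J)}k.
$$
A conditional entropy function is an average of entropy functions, so $g$ is almost entropic.

\vspace{0.3cm}
Conversely, suppose that $g$ is almost entropic, and fix a positive integer $\ell$. Choose $k$ random variables with rational joint probabilities whose entropy function, in bits, is within $1/(2\ell)$ of $g$. Take the largest multiple of the common denominator that is at most $\ell\log_2q$. Let $\mathcal T$ be the set of tuples $u=(u_1,\ldots,u_k)$ of sequences of this length with exactly this joint empirical distribution. For large $q$, the standard bounds on type classes give $|\mathcal T|\ge q^{\ell g([k])-1}$. They also show that the projection of $\mathcal T$ to $J$ has size at most $q^{\ell g(J)+1}$, and that its projection to a basis has fibres of size at most $q$. A greedy choice gives a subset of at least $q^{\ell g([k])-3}$ tuples on which the projection to every basis is injective. This subset is the message set of $x$.

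Divide a packet into $k$ blocks of $\ell+2$ symbols. Source $x$ puts $\varphi_j(u_j)$ in block $j$, where the $\varphi_j$ are independent uniformly random functions. Every other source $i$ has $q^{k\ell R_i}$ independent uniform codewords. They are supported on block $j$ for $e_j$, on the blocks in $J$ for $z_J$, and on the blocks in $\bar J$ for $y_J$ and $w_J$.

Except with probability $O(1/q)$, each $\varphi_j(u_j)$ identifies $u_j$, and each other transmitted codeword identifies its message. Then the sinks of kind 1 decode. A sink of kind 2 reads $x$ from the blocks in $B$, subtracts it, and reads $e_{\bar B}$. Sinks of kinds 3 and 4 discard the blocks in $J$, which for kind 3 leaves only $y_J$. For kind 4 there is nothing to decode if $\bar J=\emptyset$. Otherwise there are at most $q^{\ell|\bar J|+1}$ pairs consisting of a projection to $\bar J$ and a wrong message of $w_J$. Each matches the received blocks with probability $q^{-(\ell+2)|\bar J|}$, so the error probability is at most $1/q$. Fix the encoders by averaging, and let $\ell\to\infty$ slowly with $q$. This achieves $R$.
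\end{proof}

The list of types is computable, but we obtain it efficiently only in the setting of Corollary \ref{cor:two}. This leaves the following question.

\vspace{0.2cm}\textbf{Open Question.} For networks with $\omega=0$, can membership in $\cP$ be decided in polynomial time, and can $\cP$ depend on the characteristic?

\begin{thebibliography}{99}

\bibitem{Gab85}
E.~M.~Gabidulin, ``Theory of codes with maximum rank distance,'' Probl. Inf. Transm., vol. 21, no. 1, 1985.

\bibitem{VH94}
S.~Verd\'u and T.~S.~Han, ``A general formula for channel capacity,'' IEEE Trans. Inf. Theory, vol. 40, no. 4, 1994.

\bibitem{ZY97}
Z.~Zhang and R.~W.~Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' IEEE Trans. Inf. Theory, vol. 43, no. 6, 1997.

\bibitem{ACLY00}
R.~Ahlswede, N.~Cai, S.-Y.~R.~Li, and R.~W.~Yeung, ``Network information flow,'' IEEE Trans. Inf. Theory, vol. 46, no. 4, 2000.

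\bibitem{LYC03}
S.-Y.~R.~Li, R.~W.~Yeung, and N.~Cai, ``Linear network coding,'' IEEE Trans. Inf. Theory, vol. 49, no. 2, 2003.

\bibitem{KM03}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' IEEE/ACM Trans. Networking, vol. 11, no. 5, 2003.

\bibitem{FR04}
M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' S\'em. Lothar. Combin., vol. 52, 2004.

\bibitem{DFZ05}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' IEEE Trans. Inf. Theory, vol. 51, no. 8, 2005.

\bibitem{HMKK06}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R.~Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' IEEE Trans. Inf. Theory, vol. 52, no. 10, 2006.

\bibitem{Mad08}
M.~Madiman, ``On the entropy of sums,'' in Proc. IEEE Inf. Theory Workshop, 2008.

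\bibitem{SKK08}
D.~Silva, F.~R.~Kschischang, and R.~Koetter, ``A rank-metric approach to error control in random network coding,'' IEEE Trans. Inf. Theory, vol. 54, no. 9, 2008.

\bibitem{DVJM10}
A.~Das, S.~Vishwanath, S.~Jafar, and A.~Markopoulou, ``Network coding for multiple unicasts: an interference alignment approach,'' arXiv:1008.0235, 2010.

\bibitem{EOT10}
J.~S.~Ellenberg, R.~Oberlin, and T.~Tao, ``The Kakeya set and maximal conjectures for algebraic varieties over finite fields,'' Mathematika, vol. 56, no. 1, 2010.

\bibitem{ESG10}
S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' IEEE Trans. Inf. Theory, vol. 56, no. 7, 2010.

\bibitem{ZG10}
Y.~Zhu and D.~Guo, ``The degrees of freedom of MIMO interference channels without state information at transmitters,'' arXiv:1008.5196, 2010.

\bibitem{VV11}
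C.~S.~Vaze and M.~K.~Varanasi, ``A new outer-bound via interference localization and the degrees of freedom regions of MIMO interference networks with no CSIT,'' arXiv:1105.6033, 2011.

\bibitem{Li12}
Y.~Li, ``The limitation of random network coding,'' arXiv:1210.1915, 2012.

\bibitem{DKSS13}
Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' SIAM J. Comput., vol. 42, no. 6, 2013.

\bibitem{MDR13}
C.~Meng, A.~K.~Das, A.~Ramakrishnan, S.~A.~Jafar, A.~Markopoulou, and S.~Vishwanath, ``Precoding-based network alignment for three unicast sessions,'' arXiv:1305.0868, 2013.

\bibitem{Jaf14}
S.~A.~Jafar, ``Topological interference management through index coding,'' IEEE Trans. Inf. Theory, vol. 60, no. 1, 2014.

\bibitem{NEA15}
N.~Naderializadeh, A.~El~Gamal, and A.~S.~Avestimehr, ``When does an ensemble of matrices with randomly scaled rows lose rank?'' arXiv:1501.07544, 2015.

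\bibitem{DJ17}
A.~G.~Davoodi and S.~A.~Jafar, ``Network coherence time matters: aligned image sets and the degrees of freedom of interference networks with finite precision CSIT and perfect CSIR,'' arXiv:1705.02775, 2017.

\bibitem{KMRS23}
F.~R.~Kschischang, F.~Manganiello, A.~Ravagnani, and K.~Savary, ``External codes for multiple unicast networks via interference alignment,'' arXiv:2309.04431, 2023.

\bibitem{Yas25}
G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\end{thebibliography}
\end{document}
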